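# The Price of Encoding Fresh Names by Order: Backward Reachability for Monadic Multithreaded Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Delzanno verifies multithreaded programs by translating them into multiset rewriting with order constraints and running symbolic backward reachability. In the translation, fresh names come from a generator of increasing numbers. The procedure terminates on monadic programs, whose threads have at most one local variable.

We determine how many iterations the fixpoint needs on monadic programs, when the bad states are specified by a control location. The verification problem is $\mathbf F_{\omega\cdot2}$-complete, by known results on $\nu$-Petri nets. We show that the worst-case number of iterations lies much higher, at level $\omega^{\omega^\omega}$ of the fast-growing hierarchy. If the search is pruned with the exact coverability set of the program's Petri net abstraction, it lies at level $\omega^\omega$. Both lower bounds have matching upper bounds and hold for programs that test only equality.

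The main construction separates deciding safety from representing the unsafe states. With one generator, deciding whether a given configuration is unsafe is still $\mathbf F_{\omega\cdot2}$-complete, but a minimal unsafe configuration can have hyper-Ackermannian size.

## 1 Introduction

Delzanno (2006) describes multithreaded programs in the *Thread Definition Language* (TDL), in which threads create names, exchange them and start other threads. He translates TDL into MSR$_{NC}$, a language of multiset rewriting rules with constraints over $(\mathbb Q,=,>)$. An atom $fresh(t)$ records a bound on the names created so far, and a new name is any rational above $t$.

**The Problem.** Programs cannot observe the order of names, so the order is harmless in forward executions. A backward search, however, also visits unreachable configurations. These may contain two $fresh$ atoms, or one whose value lies below names already in use. We ask how much these configurations cost.

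**Symbolic Backward Reachability.** Delzanno proves that his procedure terminates on monadic programs, and remarks that methods of this kind have non primitive recursive complexity. Two later results give finer information. Coverability is $\mathbf F_{\omega^{\omega^\omega}}$-complete for nets that can compare ordered data (Haddad et al. 2012). It is $\mathbf F_{\omega\cdot2}$-complete for $\nu$-Petri nets, which have only equality and fresh names, and for them the backward algorithm attains this bound (Lazić and Schmitz 2016).

Monadic TDL programs are systems of the second kind, encoded as systems of the first kind. Neither result determines how the procedure behaves on them.

**Our Contribution.** We settle this question for control-location targets, with and without pruning by invariants.

| Configurations kept by the search | Level of the number of iterations |
|---|---|
| all, as in Delzanno's procedure | $\omega^{\omega^\omega}$ |
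| those allowed by the Petri net abstraction | $\omega^\omega$ |
| those with at most one $fresh$ atom, lying above all names | $\omega\cdot2$ |

The new results are the lower bound in the first row and both bounds in the second. The remaining bounds follow from the two papers just cited.

The first lower bound holds because two generators implement a lossy queue. The second is our main result. A single generator passes over the names only once, so this queue is not available. Instead, we lay out in front of the generator one memory slot for each memory access of a very long computation. We then prove that no run can use these slots to finish more cheaply.

**Plan of the Paper.** Section 2 gives the definitions and states the classification. Section 3 treats two generators. Sections 4 and 5 prove the lower and upper bounds for one generator. Section 6 concludes and discusses related work.

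## 2 Monadic TDL Programs and Their Encoding

**Terminology.** A TDL program is a finite set of thread definitions. Each is a finite automaton with local variables ranging over names. A rule can:

- test variables for equality or disequality, and assign them;
- execute $x:=new$;
- start a new thread;
- pass names to another thread by rendez-vous, on a channel given by a variable or a constant.

A program is *monadic* if each thread has at most one variable and each message has at most one name. All our programs are monadic. Each comes with a fixed initial pool of threads, whose variables hold $\bot$, and with an error location $err$. Its size $n$ includes the initial pool.

The encoding represents names by rationals, and $\bot$ and the constants by $0,\dots,C$. A *configuration* is a finite multiset of atoms. An atom is $init$, a *generator* $fresh(t)$, or a thread $s(u)$ at location $s$ holding the name $u$. We count a thread without a variable as holding $0$. There are three kinds of rules.

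- The initial rule rewrites $init$ into the initial pool and a generator above $C$.
- Name generation becomes
$$s(x)\mid fresh(t)\longrightarrow s'(x')\mid fresh(t')\ :\ t'>x',\ x'>t .$$
We say that the generator *returns* $x'$.
- The remaining *ordinary* rules rewrite at most two threads into at most two threads. They only copy names and constants, and their behaviour depends only on the equalities among these.

By density, a generator can return exactly the finite strictly increasing sequences above its value.

### 2.1 Backward Reachability and Invariants

Let $dist(M)$ be the length of a shortest run from the configuration $M$ to one with a thread at $err$. We call $M$ *unsafe* if $dist(M)$ is finite. Adding atoms never increases $dist$.

Symbolic backward reachability (SBR) works on *constrained configurations*. Such a formula is a multiset of atoms with a constraint on their arguments, and it denotes all configurations containing one of its ground instances. After $i$ iterations, SBR holds a finite set $I_i$ of formulas denoting $\{M: dist(M)\le i\}$.

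**Definition 1.** An *invariant* is a set of configurations that contains $init$ and is closed under rewriting and under taking sub-multisets. We consider three.

- $All$ contains every configuration.
- $Abs$ is defined by the Petri net obtained by erasing all arguments and constraints. It contains the configurations whose erasure is coverable from $init$ in this net.
- $Wf$ contains $init$ and the *well-formed* configurations. These have no $init$ atom and at most one generator, whose value exceeds $C$ and all other values.

The *depth* $\delta_X(n)$ is the largest finite value of $dist(M)$, over programs of size at most $n$ and configurations $M\in X$.

Apart from $init$ itself, members of $Abs$ have no $init$ atom and at most one generator.

*Pruning by $X$* discards the formulas whose denotation misses $X$. Since $X$ is closed under rewriting, the pruned set $I_i$ still denotes, within $X$, exactly the configurations with $dist\le i$. Thus $\delta_X$ is the worst-case number of iterations before the denotation stabilizes on $X$. No sound entailment test can stop the procedure earlier.

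We use the fast-growing functions of Schmitz (2016):
$$F_0(y)=y+1,\qquad F_{\alpha+1}(y)=F_\alpha^{\,y+1}(y),\qquad F_\lambda(y)=F_{\lambda(y)}(y),$$
where $(\gamma+\omega^{\beta+1})(y)=\gamma+\omega^\beta(y+1)$ and $(\gamma+\omega^\lambda)(y)=\gamma+\omega^{\lambda(y)}$. The class $\mathscr F_{<\alpha}$ consists of the functions computable in time bounded by a fixed iterate of some $F_\beta$ with $\beta<\alpha$. The class $\mathbf F_\alpha$ consists of the problems decidable in time $F_\alpha\circ f$ for some $f\in\mathscr F_{<\alpha}$.

A function has *level $\alpha$* if it is bounded by such an $F_\alpha\circ f$, but by no member of $\mathscr F_{<\alpha}$.

**Theorem 1.** *For monadic TDL programs with an error location, $\delta_{All}$ has level $\omega^{\omega^\omega}$, $\delta_{Abs}$ has level $\omega^\omega$, and $\delta_{Wf}$ has level $\omega\cdot2$.*

The proof is completed in Section 5.

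### 2.2 Preliminaries on Nets and Length Bounds

In a *$\nu$-Petri net*, tokens carry names. A transition binds its variables to distinct names, some of which may be required to be fresh. It then consumes and produces specified tokens with these names.

**Fact 1** (Lazić and Schmitz 2016). *Coverability in $\nu$-Petri nets is $\mathbf F_{\omega\cdot2}$-complete. There is $f\in\mathscr F_{<\omega\cdot2}$ such that, for a net and target of total size $n$, the backward algorithm stabilizes within $F_{\omega\cdot2}(f(n))$ iterations. Equivalently, every marking from which the target is coverable has a covering run of at most this length.*

A marking of a *Petri data net* is a finitely supported map $\mu:\mathbb Q\to\mathbb N^k$. A transition $(g_i,h_i)_{1\le i\le\ell}$ chooses $u_1<\dots<u_\ell$ with $\mu(u_i)\ge g_i$, and adds $h_i-g_i$ to each $\mu(u_i)$. A word over $\mathbb N^k$ *embeds* in another word, or in a marking, if a strictly increasing map sends each of its letters to a componentwise larger or equal vector. Coverability asks whether a given word embeds in a reachable marking.

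**Fact 2** (Haddad et al. 2012). *Coverability in Petri data nets is $\mathbf F_{\omega^{\omega^\omega}}$-complete. Consider a sequence of words over $\mathbb N^k$ in which the $i$-th word has length and entries at most $k+2i$, and no word embeds in a later one. Its length is at most $F_{\omega^{\omega^\omega}}(f(k))$, for a fixed $f\in\mathscr F_{<\omega^{\omega^\omega}}$.*

The last fact combines the length function theorem for ordinals (Schmitz 2014) with the bound on relativized fast-growing functions (Schmitz 2016, Theorem 4.2 and Lemma A.5).

**Fact 3.** *For every strictly increasing $g\in\mathscr F_{<\omega^\omega}$ there is $f\in\mathscr F_{<\omega^\omega}$ with the following property. Let $s\ge1$ and $\omega^{\omega^\omega}>\alpha_0>\dots>\alpha_l$. If every coefficient, at any depth, in the Cantor normal form of $\alpha_i$ is at most $g^i(s)$, then $g^{l+1}(s)\le F_{\omega^\omega}(f(s))$.*

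### 2.3 From Token Machines to TDL

A *token machine* is a finite nondeterministic flowchart with finitely many name variables. It operates on a multiset of tokens $a(u)$, where $a$ comes from a finite alphabet and $u$ is a name. Besides jumps, it has four instructions:

- $z:=new$;
- $put\ a(z)$, which adds a token carrying the value of $z$;
- $take\ a(z)$, which removes such a token;
- $get\ a(z)$, which removes any token $a(u)$ and sets $z$ to $u$.

The last two block if there is no suitable token.

A machine compiles into a monadic program of polynomial size. A controller thread, with a dummy variable, follows the flowchart. Each machine variable is held by a helper thread in its local variable $x$. A token $a(u)$ is a thread that can send $u$ once on a constant channel $c_a$.

To execute an instruction, the controller signals the helper on a constant channel and waits for an acknowledgment. In between, the helper does one of the following, respectively:

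- it executes $x:=new$;
- it starts a token thread;
- it receives $y$ on $c_a$ under the guard $x=y$;
- it receives $y$ on $c_a$ and assigns $x:=y$.

We identify a machine state and a collection of generators with the corresponding configuration. Runs from this configuration are exactly the runs of the machine, with $new$ served by these generators. Compiled programs use only constant channels and equality guards.

**Proposition 1.** *Deciding whether $init$ is unsafe is $\mathbf F_{\omega\cdot2}$-hard.*

*Proof.* From $init$, generated names are really fresh. A machine simulates a $\nu$-Petri net by keeping one token $handle(u)$ for each name $u$. It first builds the initial marking. To fire a transition, it gets a handle for each non-fresh variable, which ensures distinctness, and executes $new$ for each fresh variable. It then takes and puts the specified tokens, and puts a handle for every variable. The target is tested in the same way. Fact 1 applies. ∎

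## 3 Expressive Power of Two Generators

**Theorem 2.** *Deciding whether the initial pool of a monadic program, together with two generators above $C$, is unsafe is $\mathbf F_{\omega^{\omega^\omega}}$-complete. Hardness holds with constant channels and equality guards only. Moreover, $\delta_{All}\le F_{\omega^{\omega^\omega}}\circ f$ for some $f\in\mathscr F_{<\omega^{\omega^\omega}}$.*

*Proof.* We reduce from coverability in Petri data nets. We regard the target as an additional transition that has to become enabled.

**The Queue.** Each name is returned at most twice. If $u<u'$ are both returned twice, then each generator returns $u$ before $u'$. So the first return of $u$ precedes the first return of $u'$, and the same holds for the second returns.

For $a\in\{cell,end\}$ define
$$write(a):\ \ z':=new;\ put\ a(z')\qquad\qquad read(a):\ \ z:=new;\ take\ a(z).$$
A successful read returns a name that an earlier write returned. That name takes part in no other read or write. Hence the reads retrieve a subsequence of the written items in the order of writing, whichever generator serves each instruction.

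**The Simulation.** The vector of a cell is represented by tokens carrying its name. The machine first writes the initial marking as a sequence of cells, followed by $end$.

The macro $copy$ reads a cell, writes a cell, and moves any number of vector tokens from $z$ to $z'$. The macro $fire_i$ executes $copy$, takes $g_i$ from $z$, and puts $h_i$ on $z'$. If $g_i=0$, it may instead just write a cell with vector $h_i$. A transition is simulated by the round
$$copy^*;\ fire_1;\ copy^*;\ \dots;\ fire_\ell;\ copy^*;\ read(end);\ write(end).$$
After a round for the target transition, the machine enters $err$.

Every run of the net can be simulated without loss. One generator serves the writes with consecutive integers, and the other serves the reads with the same integers.

Conversely, at most one $end$ token exists at a time. So the cells read in a completed round form a subsequence of those written in the preceding round, or in the initialization. Suppose that this preceding word embeds in a reachable marking $\mu$. Extend the embedding of the cells read to the newly inserted cells, using density. The transition is enabled in $\mu$ at the positions of the $fire_i$, and the word written in the round embeds in the resulting marking. By induction, $err$ is reached only if the target is coverable.

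**The Upper Bound.** Suppose some configuration has finite distance $D$. For every $i\le D$ there is then a configuration $M_i$ of distance exactly $i$. Keeping only the atoms needed by a shortest run, we may assume that it has at most $2i+1$ atoms.

Write $M_i$ as a word over $\mathbb N^k$, with $k=O(n)$. The word has one letter for each constant and each other occurring value, in increasing order. The coordinates count the atoms of each predicate and mark the individual constants. Atoms $init$ are counted at $0$.

An embedding of the word of $M_i$ in that of $M_j$ extends to an automorphism of $(\mathbb Q,<)$ fixing the constants. It therefore implies $dist(M_j)\le dist(M_i)$, which is false for $i<j$. Fact 2 now bounds $D$. Enumerating the runs up to this length, modulo such automorphisms, decides the problem in $\mathbf F_{\omega^{\omega^\omega}}$. ∎

## 4 A Lower Bound for One Generator

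Pruning by $Abs$ removes the second generator. It cannot detect that the remaining generator has too small a value.

**Theorem 3.** *For every $m\ge1$ there is a monadic program of size polynomial in $m$, with constant channels and equality guards only, for which $init$ is not unsafe and some unsafe $M\in Abs$ satisfies:*

1. *$dist(M)\ge F_{\omega^\omega}(m)$;*
2. *every unsafe sub-multiset of $M$ has at least $F_{\omega^\omega}(m)$ atoms.*

Fix $d,m\ge1$ and put $N=F_{\omega^d}(m)$. For $d=m+1$ we have $N=F_{\omega^\omega}(m)$. We construct a machine and a supply of memory with which it reaches $err$ exactly when its *budget* register starts at $N$ or more.

### 4.1 The Machine

**Registers.** The registers are the budget $b$, a register $c$ of level $0$, and registers $p_j,q_j$ of level $j$ for $1\le j\le d$. The budget has no level. Informally, $p_j$ is the position of a head on a tape with cells $0,\dots,p_j+q_j$, and each cell stores a copy of all registers of lower level.

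The value of a register $r$ is the number of tokens $unit(z_r)$, where $z_r$ is a variable reserved for $r$. Increments and decrements are $put$ and $take$. The reset $r:=0$ is $get\ blank(z_r)$. Our configurations will supply distinct names that carry one $blank$ token and nothing else.

Using an auxiliary register $tmp$, define the following macros. Their loops repeat any number of times.

```
move(r,s):  loop { r--; s++ }
cap(r,s):   tmp := 0; loop { r--; s--; tmp++ };
            r := 0;   loop { tmp--; r++; s++ }
```

After $cap(r,s)$, the value of $r$ is at most the minimum of the two old values, and $s$ has not increased. In an *exact* execution, $cap$ sets $r$ to this minimum and preserves $s$, while $move$ transfers everything.

**Slots.** A *slot of level $j$*, for $1\le j\le d$, is a name $u$ that initially carries one token $empty_j(u)$ or $full_j(u)$. For each register $r$ that has a level, the slot has a *field* $u.r$, given by the number of tokens $field_r(u)$.

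The *label* of the slot is the initial value of
$$\big((u.p_d,u.q_d),\dots,(u.p_j,u.q_j)\big).$$
In an empty slot, the fields of level below $j$ are zero. Slots are accessed as follows.

```
save_j:  get empty_j(z);
         cap(r, z.r)            for every r of level >= j;
         move(r, z.r)           for every r of level <  j;
         put full_j(z)

load_j:  z := new; take full_j(z);
         cap(r, z.r)            for every r of level >= j;
         r := 0; move(z.r, r)   for every r of level <  j
```

Both operations leave the registers of level at least $j$ bounded by the label. Each slot is saved to at most once and loaded at most once. A save may choose any empty slot of its level, but with one generator *the loads read slots in increasing order*.

**Steps.** The flowchart has control points $call_j$ and $ret_j$ for $0\le j\le d$, together with $ask$ and $back$. Its *steps*, for $1\le j\le d$, are listed below.

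| Step | From | To | Action |
|---|---|---|---|
| $O_j$ | $call_j$ | $call_{j-1}$ | $q_j:=0$; $load_j$ |
| $C_j$ | $ret_{j-1}$ | $ret_j$ | $cap(b,p_j)$; decrement $p_j$ |
| $L_j$ | $ask$ | $call_{j-1}$ | $p_1,\dots,p_{j-1}:=0$; $save_j$; decrement $p_j$; increment $q_j$; $load_j$ |
| $R_j$ | $ret_{j-1}$ | $back$ | $save_j$; decrement $q_j$; increment $p_j$; $load_j$ |
| $O_0$ | $call_0$ | $ask$ | $c:=0$ |
| $A_0$ | $back$ | $ask$ | increment $c$ |
| $C_0$ | $back$ | $ret_0$ | $cap(b,c)$ |
| $B$ | $ask$ | $back$ | $p_1,\dots,p_d:=0$; decrement $b$ |

The level of a step is its subscript, and $B$ has no level. From $ret_d$, the machine decrements $b$ exactly $m$ times and enters $err$. No step increases $b$.

The program starts with a preamble that puts arbitrarily many tokens of every kind on $\bot$ and then jumps to $call_d$. Its only purpose is to place our configurations in $Abs$.

### 4.2 The Configuration

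An *address of level $j$*, for $0\le j\le d$, is a sequence $\sigma=(\sigma_d,\dots,\sigma_{j+1})$ of pairs of natural numbers. Thus the label of a slot of level $j$ is an address of level $j-1$. The registers *show* $\sigma$ if $(p_i,q_i)=\sigma_i$ for all $i>j$.

Write $\pi_i$ for the first component of $\sigma_i$, and put
$$o(\sigma)=\omega^{d-1}\pi_d+\dots+\omega^{j}\pi_{j+1}+\omega^j .$$
The address is *null* if all $\pi_i$ are zero. Otherwise, its *pivot* is the least $i$ with $\pi_i>0$. In that case let $\sigma^+=(\sigma_d,\dots,\sigma_i)$, and obtain $\sigma^-$ from $\sigma^+$ by replacing its last pair $(p,q)$ with $(p-1,q+1)$. Note that $o(\sigma^-)<o(\sigma)$.

We define the tree of recursive calls in the evaluation of $F_{\omega^d}(m)$. A node $(\sigma,y)$ stands for $F_{o(\sigma)}(y)$, and the root is $(\varepsilon,m)$. Each node has a *zone* $Z(\sigma,y)$, which is a sequence of slots. We write $[\lambda]$ for a slot labelled $\lambda$.

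- If $\sigma$ has level $j\ge1$, let $\tau=\sigma\cdot(y,0)$, so that $o(\tau)=o(\sigma)(y)$. The only child is $(\tau,y)$, and
$$Z(\sigma,y)=[\tau]\,Z(\tau,y).$$
- If $\sigma$ has level $0$ and is null, then $o(\sigma)=1$. The node is a leaf and its zone is empty.
- If $\sigma$ has level $0$ and is not null, then $o(\sigma)=o(\sigma^-)+1$. Put $y_l=F^{\,l}_{o(\sigma^-)}(y)$. The children are $(\sigma^-,y_l)$ for $l=y,\dots,0$, in this order, and
$$Z(\sigma,y)=\prod_{l=y,\dots,0}\ [\sigma^-]\,Z(\sigma^-,y_l)\,[\sigma^+].$$

The tree is finite because $o$ decreases along its edges. Let $W$ be the zone of the root. We regard every zone as a factor of $W$. A slot *belongs to* $(\sigma,y)$ if it lies in $Z(\sigma,y)$ and its label properly extends $\sigma$.

**Example 1.** For $d=m=1$, the root has the child $((1,0),1)$. Its children are the leaves $((0,1),3)$ and $((0,1),1)$. Hence
$$W=[(1,0)]\ [(0,1)]\,[(1,0)]\ [(0,1)]\,[(1,0)].$$
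In the intended run, the first leaf lowers the budget from $F_\omega(1)=7$ to $3$, and the second lowers it to $1$. □

**Lemma 1.**

(a) *The label of a slot belonging to $(\sigma,y)$ begins with $\sigma\cdot(p,q)$ for some $p+q=y$.*

(b) *If $\sigma$ has level $0$ and is not null, the label $\sigma^+$ does not occur in the zone of any child of $(\sigma,y)$.*

(c) *The nodes with a given address have strictly decreasing second components from left to right. All second components lie between $m$ and $N$.*

*Proof.* Say that $\lambda$ is *left of* $\sigma$ if it first differs from $\sigma$ at a pair with the same sum and a smaller first component. We claim that every label in $Z(\sigma,y)$ begins with some $\sigma\cdot(p,q)$ with $p+q=y$, or is a prefix of $\sigma$, or is left of $\sigma$.

This follows by induction on the tree. At level $j\ge1$, a label of one of these three types for the child is of one of these types for the parent. At level $0$, a label of one of these types for $\sigma^-$ is a prefix of $\sigma$ or is left of $\sigma$. The added labels $\tau$, $\sigma^+$ and $\sigma^-$ are of the first, second and third type respectively.

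The claim gives (a). It also gives (b), since $\sigma^+$ is of none of the three types for $\sigma^-$.

For (c), associate with $(\sigma,y)$ the interval $[y,F_{o(\sigma)}(y)]$, which has positive length. The intervals of the children subdivide that of their parent in descending order. Two nodes with the same address are not on a common branch, because $o$ decreases. ∎

The configuration $M(k)$ consists of the following.

- The machine is at $call_d$, with $b=k$, $p_d=m$ and all other registers zero. The variables $z_r$ hold distinct names, different from the slots and the blank names.
- There is one generator. The slots of $W$ lie above it, in increasing order.
- The first slot of $W$ with each label is full, and its fields outside the label equal $N$. The other slots of $W$ are empty.
- For each label in $W$ there is one empty *spare* slot, below the generator.
- There are enough blank names for the run in the next lemma. Their number does not depend on $k$.

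**Lemma 2.** *$M(N)$ is unsafe.*

*Proof.* We traverse the tree depth first, executing all macros exactly.

The visit to a node of level $j\ge1$ consists of $O_j$, the visit to its child, and $C_j$. The visit to a node $(\sigma,y)$ of level $0$ consists of $O_0$, then $y+1$ rounds separated by steps $A_0$, then $C_0$. If $\sigma$ is null, a round is $B$. Otherwise it is $L_i$, the visit to a child, and $R_i$, where $i$ is the pivot. Here $L_i$ saves with label $\sigma^+$ and loads with label $\sigma^-$, and $R_i$ does the reverse.

Each load reads the next slot of $W$. Each save uses the next unread slot of $W$ with its label, or the spare slot if there is none.

Fix a label $\lambda$. Every prefix of the address of a node is the address of that node or of an ancestor. So the operations with label $\lambda$ are the following.

- A load immediately precedes each visit to a node with address $\lambda$.
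- A save immediately follows each such visit, unless $\lambda$ ends in a pair $(y,0)$. In that case only one node has address $\lambda$.
- Within such a visit, a save and a load surround the visit to each child of a level-$0$ node whose address $\rho$ satisfies $\rho^+=\lambda$. By Lemma 1(b), these pairs are not nested.

Thus loads and saves with label $\lambda$ alternate, starting with a load. The first load finds the initially full slot. Every later one restores what the preceding save stored.

It follows, by induction along the traversal, that the visit to $(\sigma,y)$ begins and ends with the registers showing $\sigma$, and lowers $b$ from $F_{o(\sigma)}(y)$ to $y$. At level $0$, the register $c$ is preserved by each round and equals $y$ at $C_0$. At level $j\ge1$, the visit needs $p_j\ge y$ on entry and leaves $p_j=y-1$. The entry value is $m$ at the root, and $N$ at the first visit with any other address. At a later visit it is $y'-1$, where $(\sigma,y')$ is the preceding node with that address. By Lemma 1(c), all these values suffice.

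The run reaches $ret_d$ with $b=m$, and then reaches $err$. ∎

### 4.3 Soundness of the Construction

An arbitrary run need not follow the tree. It may lose tokens, return from the wrong level, or save a large value into a distant slot for later use. We show that none of this reduces the budget it needs.

Fix a run from $M(k)$ to $err$, viewed as a sequence of steps. Its loads read slots of $W$ from left to right.

**Definition 2.** Let $\sigma$ have level $j$. An *activation* of $\sigma$ is a segment of the run from $call_j$ to $ret_j$, divided into local steps and excursions. The registers must show $\sigma$ at every division point, including both ends.

- A *local step* is one step of level at most $j$.
- An *excursion* leads from $ask$ to $back$ and ends with $p_1=\dots=p_j=0$. No register of level at most $j$ is larger at its end than at its start. If $\sigma$ is null, the excursion is one step $B$. Otherwise, with $i$ the pivot, it consists of $L_i$, an *inner activation* of $\sigma^-$, and a step $R_i$ that loads a slot labelled $\sigma^+$.

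This is a definition by induction on $o(\sigma)$. An activation begins with $O_j$ and ends with $C_j$, and these steps occur nowhere else among its local steps. For $j\ge1$, inspection of the steps gives the following property.

> (∗) The sum $p_j+q_j$ is not increased by any operation of a local step, nor by an excursion. The final step $C_j$ decreases it, and leaves $b$ at most the value that $p_j$ had before this step.

**Definition 3.** Let $I$ be an activation of $\sigma$, and let $v=(\sigma,y)$ be a node.

- $I$ *fits* $v$ if all loads during $I$ read slots of $Z(v)$, and $I$ ends with $b\ge y$.
- $I$ *pays* $v$ if it starts with $b\ge F_{o(\sigma)}(y)$.
- $I$ is *isolated* for $v$ if $\sigma$ has level $0$, or if both of the following hold:
  - (I1) Every load in a local step of $I$ reads a slot belonging to $v$.
  - (I2) From the start of the whole run to the end of $I$, every save to a slot belonging to $v$ occurs in a local step of $I$.

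The next lemma shows that an isolated activation has a reliable tape, and that a reliable tape isolates the activations one level below.

**Lemma 3.** *Let $v=(\sigma,y)$ have level $j\ge1$, and let $I$ fit $v$ and be isolated for $v$. Put $\tau_p=\sigma\cdot(p,y-p)$ for $0\le p\le y$. There are families $\mathcal J_p$ of activations of $\tau_p$ such that:*

1. *$\mathcal J_y$ has one member, namely $I$ without its first and last steps.*
2. *The excursions of members of $\mathcal J_0$ are excursions of $I$. For $p>0$, the inner activations of members of $\mathcal J_p$ lie in $\mathcal J_{p-1}$.*
3. *If a member of $\mathcal J_p$ fits a descendant $w$ of $v$, it is isolated for $w$.*

*Proof.*

**The Head.** By (I1) and Lemma 1(a), we have $p_j+q_j\le y$ after $O_j$. Since $I$ ends with $b\ge y$, we have $p_j\ge y$ before $C_j$. By (∗), the sum equals $y$ at all division points in between. In particular, no cap in the intervening local steps changes $p_j$ or $q_j$.

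Call $p_j$ the *position*. It is $y$ after $O_j$, which resets $q_j$, and it is $y$ before $C_j$. It is $0$ at both ends of an excursion, because the excursion ends with $q_j=y$ and does not increase $q_j$. So it changes only at local steps $L_j$ and $R_j$, by $-1$ and $+1$ respectively.

Suppose a local load or save at position $p$ uses a slot belonging to $v$. The level-$j$ pair of its label dominates $(p,y-p)$ and has sum $y$. Hence the label begins with $\tau_p$.

**The Tape.** Consider the slots that belong to $v$ and have label exactly $\tau_p$. By (I2) and the definition of $M(k)$, at most one is full when $I$ starts. During $I$, only local saves of level $j$ at position $p$ can fill one. By (I1), each local load of level $j$ at position $p$ consumes one.

These loads are the arrivals at position $p$, and these saves are the departures. They alternate, starting with a load. So none of these slots is full just after such a load, and the next such load must read the slot filled by the intervening save. We obtain:

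> (∗∗) When the head returns to a position, no register of level below $j$ is larger than it was just before the save with which the head last left that position.

**The Families.** Remove $O_j$ and $C_j$ from $I$. Let $\mathcal J_p$ consist of the maximal segments in which the position is at most $p$ at every division point of $I$. For $p<y$, each such segment is entered by $L_j$ and left by $R_j$. Thus every member of $\mathcal J_p$ runs from $call_{j-1}$ to $ret_{j-1}$, and has position $p$ at both ends.

We show by induction on $p$ that it is an activation of $\tau_p$. As its local steps we take the local steps of $I$ of level below $j$ made at position $p$.

For $p=0$, the remaining pieces are excursions of $I$. They are also excursions for $\tau_0$. Indeed, $\tau_0$ and $\sigma$ are either both null, or have the same pivot and satisfy $\tau_0^\pm=\sigma^\pm$.

For $p>0$, each remaining piece consists of $L_j$, a member of $\mathcal J_{p-1}$, and $R_j$. The pivot of $\tau_p$ is $j$, with $\tau_p^+=\tau_p$ and $\tau_p^-=\tau_{p-1}$. The step $R_j$ loads a slot labelled $\tau_p$. The conditions on registers follow from (∗∗), since $L_j$ resets $p_1,\dots,p_{j-1}$ before saving. So the piece is an excursion. This proves 1 and 2.

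**Isolation.** Let $J\in\mathcal J_p$ fit a descendant $w=(\tau_p,y')$ of $v$. We may assume $j\ge2$.

A local load of $J$ is a local load of $I$ at position $p$, of level below $j$. So its label properly extends $\tau_p$. Its slot lies in $Z(w)$ because $J$ fits $w$. This gives (I1).

For (I2), take a save, before the end of $J$, to a slot belonging to $w$. The slot also belongs to $v$, so the save occurs in a local step of $I$. Its label shows that it has level below $j$ and is made at position $p$. Hence it occurs in a local step of some $J'\in\mathcal J_p$, which is $J$ or precedes $J$.

Suppose $J'$ precedes $J$. By Lemma 1(a) for $w$, the save leaves $p_{j-1}+q_{j-1}\le y'$. By (∗), this sum is below $y'$ at the end of $J'$. By (∗∗) and (∗), it is below $y'$ at the start of every later member of $\mathcal J_p$. Then $J$ ends with $b<y'$, again by (∗). This contradicts the assumption that $J$ fits $w$. ∎

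**Lemma 4.** *Let $I$ fit $v$ and be isolated for $v$. Suppose that the inner activation of each excursion of $I$, if there is one, pays every descendant of $v$ that it fits. Then $I$ pays $v$.*

*Proof.* Let $v=(\sigma,y)$. We use induction on the level $j$ of $\sigma$.

**Level Zero.** The step $O_0$ resets $c$, excursions do not increase it, and $c\ge y$ must hold before $C_0$. Hence $I$ has at least $y$ local steps $A_0$, and at least $y+1$ excursions.

If $\sigma$ is null, each excursion decrements $b$. So $I$ starts with $b\ge2y+1=F_1(y)$.

Otherwise, each excursion ends by loading a slot of $Z(v)$ labelled $\sigma^+$. By Lemma 1(b) there are exactly $y+1$ such slots, so there are exactly $y+1$ excursions. Number them $y,\dots,0$ in order of time. Since loads move from left to right, those of excursion $l$ lie in the factor
$$[\sigma^-]\,Z(\sigma^-,y_l)\,[\sigma^+].$$
The first and last of these loads are made by $L_i$ and $R_i$. So the loads of the inner activation lie in $Z(\sigma^-,y_l)$.

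Inner activation $0$ ends with $b\ge y=y_0$, because $b$ never increases. If inner activation $l$ ends with $b\ge y_l$, then it fits the child $(\sigma^-,y_l)$. By hypothesis it starts with $b\ge y_{l+1}$. Repeating this for $l=0,\dots,y$ shows that $I$ starts with $b\ge y_{y+1}=F_{o(\sigma)}(y)$.

**Higher Levels.** Take the families of Lemma 3. We show by induction on $p$ that each $J\in\mathcal J_p$ pays every descendant $w$ of $v$ that it fits.

Such a $J$ is isolated for $w$. Its inner activations pay the descendants of $w$ that they fit. For $p=0$ this is the hypothesis on $I$, and for $p>0$ it is the claim for $p-1$. So the present lemma at level $j-1$ applies to $J$ and $w$.

Finally, $Z(v)=[\tau_y]\,Z(\tau_y,y)$, and the first load of $I$ is made by $O_j$. Therefore the member of $\mathcal J_y$ fits the child $(\tau_y,y)$, and pays it. Since $F_{o(\tau_y)}(y)=F_{o(\sigma)}(y)$, the activation $I$ pays $v$. ∎

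*Proof of Theorem 3.* Take $d=m+1$ and $M=M(N)$. The machine has $O(d^2)$ instructions, and $M$ is unsafe by Lemma 2.

Consider any run from $M(k)$ to $err$. Its part up to $ret_d$ is an activation of the empty address, whose excursions are the steps $B$. It fits the root. It is isolated for the root, because every slot of $W$ belongs to the root and every load and save is local. It has no inner activations. Lemma 4 gives $k\ge N$.

Thus $M(N-1)$ is not unsafe. Every unsafe sub-multiset of $M$ must therefore contain all $N$ tokens of the budget. A rewriting step consumes at most one token. So a run of fewer than $N$ steps from $M$ to $err$ would also be possible from $M(N-1)$, and $dist(M)\ge N$.

From $init$, the preamble reaches a configuration whose erasure covers that of $M$. Hence $M\in Abs$. On the other hand, the first load after the preamble always blocks, because a name that is really fresh carries no token. So $init$ is not unsafe. ∎

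The theorem also limits any acceleration of SBR that keeps its output exact.

**Corollary 1.** *For the programs of Theorem 3, let $S$ be a set of constrained configurations that denotes, within $Abs$, exactly the unsafe configurations. Then some formula of $S$ has at least $F_{\omega^\omega}(m)$ atoms.*

*Proof.* The configuration $M$ contains a ground instance of a formula of $S$. This instance lies in $Abs$, so it is an unsafe sub-multiset of $M$. ∎

## 5 An Upper Bound for One Generator

We approximate the encoding by $\nu$-Petri nets that remember finitely much of the order, and refine the approximation until a short run of the net is a real run.

Fix a program of size $n$ with $k\le n$ locations. Fix an unsafe configuration $M$ with no $init$ atom, at most one generator, and no thread at $err$. The *vector* of a name of $M$, in $\mathbb N^k$, counts the threads holding that name at each location.

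A *cut* is a finite set $K\subset\mathbb Q$ containing $0,\dots,C$ and the value of the generator, if there is one. Its *classes* are its points and the open intervals of its complement. For an interval $H$, let $W_H$ list the vectors of the names of $M$ in $H$, in increasing order of names.

**Lemma 5.** *There is an increasing function $L=F_{\omega\cdot2}\circ f$, with $f\in\mathscr F_{<\omega\cdot2}$ independent of the program and of $M$, such that the following holds for every cut $K$. Put $\ell=L(n+|K|)$. There are words $U_H$, one for each interval $H$, such that:*

1. *$U_H$ has length and entries at most $2\ell$, and each of its letters is dominated by some letter of $W_H$;*
2. *if every $U_H$ embeds in $W_H$, then $dist(M)\le\ell$.*

*If there is no generator, or no interval above it contains a name of $M$, then $dist(M)\le\ell$.*

*Proof.*

**The Net.** For each interval $H$, the net has a place $(s,H)$ for each location $s$, and a place $unused_H$. For each point of $K$ and each location, it has an ordinary counter. Its control state is a class, initially the value of the generator. The counters and the control state are stored as tokens with one reserved name.

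An ordinary rule gives one transition for each admissible choice of classes and equalities for its at most two arguments.

Name generation is included only if $M$ has a generator. It moves the control state to a higher class, or stays in the current class if that is an interval. At a point, it returns that point. In an interval $H$, it returns either a fresh name or the name of a token that it removes from $unused_H$.

The target is a token in a further counter, incremented whenever a thread enters $err$. The net has size polynomial in $n+|K|$.

Mark the net with the threads of $M$, and with one $unused_H$ token for each name of $M$ in $H$. Every run from $M$ gives a run of the net, since the generator never returns a name twice. By Fact 1, the net has a covering run of length at most $\ell$, for a suitable $L$.

**The Words.** This run consumes tokens of at most $2\ell$ names of $M$. List those in $H$ as follows. First come the names returned by name generation, in order of return. Then come the others, in increasing order. Let $U_H$ consist of their vectors, with entries truncated at $2\ell$. The truncated vectors suffice for the run, and property 1 holds.

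Suppose that every $U_H$ embeds in $W_H$, and rename the listed names along these embeddings. The names of $M$ returned in each interval now come in increasing order. By density, we can give the fresh names of the net distinct values outside $M$, in their intervals, so that the whole sequence of returned names is strictly increasing. Ordinary rules are unaffected by this injective renaming. We obtain a run from $M$ of length at most $\ell$.

Under the assumption of the last sentence of the lemma, no listed name is ever returned. Each $U_H$ then embeds in $W_H$ by construction. ∎

**Theorem 4.** *Consider monadic programs of size $n$ and configurations with no $init$ atom and at most one generator.*

1. *Deciding whether a given such configuration is unsafe is $\mathbf F_{\omega\cdot2}$-complete.*
2. *Every unsafe well-formed configuration has distance at most $L(O(n))$.*
3. *Every unsafe such configuration has distance at most $F_{\omega^\omega}(f(n))$, for a fixed $f\in\mathscr F_{<\omega^\omega}$.*

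*Proof.* For 2, apply the last sentence of Lemma 5 to the smallest cut. For 1, apply it after adding all names of $M$ to this cut, and enumerate the runs up to the resulting length. Hardness follows from Proposition 1. We turn to 3.

**States.** A *box* is a subset of $\mathbb N^k$ obtained by fixing the values of some coordinates. Its dimension is the number of free coordinates. A *state* consists of a cut $K$ and, for each interval $H$, a finite list of boxes covering the letters of $W_H$.

The *weight* of a state is $n+|K|$ plus the total number of boxes. Using natural sums of ordinals, define its *rank* as
$$\bigoplus_H\omega^{\rho(H)},\qquad\text{where}\qquad \rho(H)=\bigoplus_{X\text{ listed for }H}\omega^{\dim X}.$$
The rank is below $\omega^{\omega^\omega}$, and its coefficients are bounded by the weight.

We start with the smallest cut and the single box $\mathbb N^k$ for each interval. This state has weight $s_0=O(n)$.

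**Refinement.** Apply Lemma 5 to the current cut. If every $U_H$ embeds in $W_H$, stop.

Otherwise, choose $H$ for which $U_H=a_1\cdots a_h$ does not embed. Match its letters greedily from the left, and suppose that exactly $e<h$ are matched. Add the $e$ matched names to $K$. They divide $H$ into intervals $H_1,\dots,H_{e+1}$, and no name of $M$ in $H_t$ has a vector dominating $a_t$.

The letter $a_t$ is dominated by a vector in some box $X$ listed for $H$. So every vector of $X$ dominates $a_t$ on the fixed coordinates. A vector of $X$ that does not dominate $a_t$ must therefore have a free coordinate smaller than $2\ell$.

Give $H_t$ the list of $H$, with $X$ replaced by all boxes obtained by fixing one of its free coordinates to a value below $2\ell$. There are at most $2k\ell$ such boxes, and none if $\dim X=0$. The new list covers the letters of $W_{H_t}$, and $\rho(H_t)<\rho(H)$. Hence the rank of the state decreases.

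**Length.** A refinement increases the weight from $s$ to at most
$$g(s)=s+2L(s)\,\big(1+s+2sL(s)\big).$$
The function $g$ is strictly increasing and lies in $\mathscr F_{<\omega^\omega}$. The process stops after some number $l$ of refinements, and then
$$dist(M)\le L(g^l(s_0))\le g^{l+1}(s_0).$$
Fact 3, applied to the sequence of ranks, gives the required bound. ∎

*Proof of Theorem 1.* Theorem 2 bounds $\delta_{All}$ from above. Theorem 4 bounds $\delta_{Abs}$ and $\delta_{Wf}$, since $init$ rewrites in one step to a well-formed configuration.

Theorem 3 shows that no function of $\mathscr F_{<\omega^\omega}$ bounds $\delta_{Abs}$.

Suppose that a function of $\mathscr F_{<\omega^{\omega^\omega}}$ bounded $\delta_{All}$. Enumerating runs would then decide the problem of Theorem 2 within that class. This contradicts its hardness and the strictness of the hierarchy (Schmitz 2016). The same argument with Proposition 1 applies to $\delta_{Wf}$. ∎

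## 6 Conclusions and Related Work

For monadic programs and control-location targets, encoding freshness by order raises the depth of the backward fixpoint from level $\omega\cdot2$ to level $\omega^{\omega^\omega}$. This is the worst level possible for monadic rewriting with order constraints. Even complete knowledge of coverability in the Petri net abstraction only lowers it to $\omega^\omega$. The optimal level is restored by also requiring the generator to lie above every name, a condition that the constraint language can express.

Our lower bounds on iterations concern exact backward analysis. They do not apply to methods that search forward or over-approximate the unsafe states.

**Related Work.** The closest results are those of Haddad et al. (2012) and Lazić and Schmitz (2016), which we use as Facts 2 and 1. The lower bound of Haddad et al. relies on transitions that compare data by order. Theorem 2 obtains the same complexity from equality tests and two increasing generators. The connection between ordered data and lossy queues goes back to Lazić et al. (2008).

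Rosa-Velardo (2017) proves $\mathbf F_{\omega^\omega}$-completeness for unordered data nets with whole-place operations. There the decision problem itself is hyper-Ackermannian. In our one-generator systems it remains in $\mathbf F_{\omega\cdot2}$, and only the backward fixpoint reaches level $\omega^\omega$. This contrasts with vector addition systems, for which the backward algorithm meets the best bounds known for coverability (Bozzelli and Ganty 2011; Schmitz and Schütze 2024). Pruning a backward search by invariants is due to Delzanno et al. (2001), and was developed further by Blondin et al. (2016) and Geffroy et al. (2016).

Several ingredients of Section 4 are borrowed. Checking a budget by running a fast-growing computation backwards is standard for lossy systems (Schnoebelen 2010). Resetting a register by changing its name comes from Rosa-Velardo and de Frutos-Escrig (2011). Indexing names by pairs of constant sum is used by Lazić and Schmitz (2016). What we add is the prearranged sequence of slots and the isolation argument of Lemmas 3 and 4. In Section 5, the greedy splitting of a word follows constructive proofs of Higman's lemma (Murthy and Russell 1990), and the refinement loop is in the spirit of Valk and Jantzen (1985).

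## References

Blondin, M., Finkel, A., Haase, C., and Haddad, S. 2016. Approaching the coverability problem continuously. In *TACAS*.

Bozzelli, L. and Ganty, P. 2011. Complexity analysis of the backward coverability algorithm for VASS. In *Reachability Problems*.

Delzanno, G. 2006. Constraint-based automatic verification of abstract models of multithreaded programs. arXiv preprint; published in *Theory and Practice of Logic Programming*.

Delzanno, G., Raskin, J.-F., and Van Begin, L. 2001. Attacking symbolic state explosion. In *CAV*.

Geffroy, T., Leroux, J., and Sutre, G. 2016. Occam's razor applied to the Petri net coverability problem. In *Reachability Problems*.

Haddad, S., Schmitz, S., and Schnoebelen, Ph. 2012. The ordinal-recursive complexity of timed-arc Petri nets, data nets, and other enriched nets. In *LICS*.

Lazić, R., Newcomb, T., Ouaknine, J., Roscoe, A. W., and Worrell, J. 2008. Nets with tokens which carry data. *Fundamenta Informaticae 88*.

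Lazić, R. and Schmitz, S. 2016. The complexity of coverability in $\nu$-Petri nets. In *LICS*, 467–476.

Murthy, C. R. and Russell, J. R. 1990. A constructive proof of Higman's lemma. In *LICS*.

Rosa-Velardo, F. 2017. Ordinal recursive complexity of unordered data nets. *Information and Computation 254*.

Rosa-Velardo, F. and de Frutos-Escrig, D. 2011. Decidability and complexity of Petri nets with unordered data. *Theoretical Computer Science 412*.

Schmitz, S. 2014. Complexity bounds for ordinal-based termination. In *Reachability Problems*.

Schmitz, S. 2016. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory 8*. arXiv:1312.5686.

Schmitz, S. and Schütze, L. 2024. On the length of strongly monotone descending chains over $\mathbb N^d$. In *ICALP*, 153:1–153:19.

Schnoebelen, Ph. 2010. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. In *MFCS*.

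Valk, R. and Jantzen, M. 1985. The residue of vector sets with applications to decidability problems in Petri nets. *Acta Informatica 21*.
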